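# The Computational Price of Always-Valid Risk Bounds in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

An always-valid risk bound is computed from the record of an experiment and holds at all times, whatever policy chose the entries. We study how small such a bound can be when it must be computed efficiently. Consider a bounded rank-$r$ matrix of size $d_1\times d_2$, with $d_1=d_2^{\theta}$ and $\theta\ge1$. Suppose the record happens to be uniform, with $D$ observations per row. Up to logarithms, the achievable mean squared error is $r/D$, and exhaustive search certifies this rate. We give a polynomial-time always-valid bound of order $r^{1+1/\lfloor\theta\rfloor}/D$.

In the sparse regime, we prove that sum-of-squares certificates of polynomially large degree cannot improve this order for any $\theta\in[1,4)\cup[5,6)$. For other $\theta$ we prove a polynomial gap, which is sharp under the Erdős girth conjecture. Under a hypothesis on refuting random constraint satisfaction problems, the lower bounds extend to all polynomial-time procedures. Thus a square matrix can be learned from about $r$ entries per row, while efficiently certifying the result takes about $r^2$.

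## 1 Introduction

Wang and Li (2022) proposed to accompany online matrix completion with a risk bound that can be inspected at any time. Their bound uses only summary statistics of the realized design, so the monitor need not know the sampling policy. However, it divides by the smallest sampling frequency, and is therefore infinite until every entry has been observed.

How early can a bound of this kind become informative? Three issues arise.

**(a) From all entries to few entries.** The smallest frequency must be replaced by a statistic that is useful when almost all entries are missing.

**(b) From assumed to verified randomness.** Offline theory assumes that the design is random. A monitor that does not know the policy must verify the properties it uses.

**(c) From statistical to computational cost.** This verification must exclude every large low-rank matrix that vanishes on the observed entries. That can be harder than estimation.

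### 1.1 Main contributions

**(i) An efficient monitor for incomplete designs.** We replace the smallest frequency by the top eigenvalue of a moment matrix of the rows of the design. The resulting bound is always valid under adaptive policies and martingale noise (Theorem 1). When $d_1\ge d_2^2$, it improves the quadratic rank dependence of earlier computable bounds.

**(ii) Matching lower bounds.** Theorem 3 is an unconditional lower bound for sum-of-squares certificates. Theorem 4 is a conditional lower bound for all polynomial-time procedures. Both hold without noise and for any estimator.

**(iii) A gap that falls in steps with the shape of the matrix.** The table gives the certified mean squared error up to logarithms, with $\ell=\lfloor\theta\rfloor$.

| Shape | Exhaustive search | Polynomial time | Computational lower bound |
|---|---|---|---|
| $\ell=1$ | $r/D$ | $r^2/D$ | $r^2/D$ |
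| $\ell=2$ | $r/D$ | $r^{3/2}/D$ | $r^{3/2}/D$ |
| $\ell=3,5$ | $r/D$ | $r^{1+1/\ell}/D$ | $r^{1+1/\ell}/D$ |
| other $\ell$ | $r/D$ | $r^{1+1/\ell}/D$ | $r^{1+1/(2\ell)}/D$ |

### 1.2 Related Works

**Offline noisy matrix completion.** Under uniform sampling, nuclear norm penalization attains $r/D$ up to logarithms (Negahban and Wainwright, 2012; Klopp, 2014). Liu and Weng (2024) remove the logarithms. An experimenter who knows that the design is uniform and independent of the target can quote these bounds. Our results concern a monitor without that knowledge.

**Bounds computed from the design.** Bhojanapalli and Jain (2014) use the spectral gap and need order $r^2$ entries per row. The closest result is by Foucart et al. (2019), whose computable bound has order $r^2/D$ on uniform designs. They point out that no efficient way is known to verify the restricted eigenvalue condition behind $r/D$. We show that their extra factor $r$ is a computational barrier for square matrices and can be reduced for tall ones.

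**Hardness of completion and certification.** Hardt et al. (2014) and Chawin and Haviv (2025) prove hardness of finding completions on worst-case designs. Wang, Berthet and Plan (2016) prove average-case hardness of certifying restricted isometry for sparse vectors.

**Limited independence.** Alon and Nussboim (2008) use random cuts to construct disconnected random graphs with limited independence. Doron et al. (2020) show that $2\ell$-wise independent sampling sparsifies an $n$-vertex graph to about $n^{1+1/\ell}$ edges, and use high girth to study tightness. We use both ideas.

Our moment certificate is in the spirit of Allen, O'Donnell and Witmer (2015). The passage from limited independence to sum-of-squares lower bounds is due to Barak, Chan and Kothari (2015) and Kothari et al. (2017); see also Chan, Ng and Peng (2024). Appendix C proves the version we need.

### 1.3 Notations

Throughout, $d_1\ge d_2\ge2$. The operator, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. We put
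$$\|\Delta\|_2^2=\|\Delta\|_F^2/(d_1d_2).$$
The Euclidean norm of a vector is $|\cdot|$. The factorization norm $\|\Delta\|_{\rm fac}$ is the minimum of $\max_i|u_i|\max_j|v_j|$ over representations $\Delta_{ij}=\langle u_i,v_j\rangle$. Positive constants $c,C$ depend only on their subscripts.

## 2 Problem formulation

**Model specifications.** The target $\Theta^*$ lies in the known class
$$\mathcal C=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_{\max}\le\gamma\}.$$
At time $t$, a policy picks an entry $\pi_t$, possibly using the past, and observes $y_t=G'(\Theta^*_{\pi_t})+\epsilon_t$. *Uniform sampling* means that the $\pi_t$ are independent and uniform. We write $D=t/d_1$.

By John's theorem, every $\Theta\in\mathcal C$ has a representation $\Theta_{ij}=\langle u_i,v_j\rangle$ with
$$u_i,v_j\in\mathbb R^r,\qquad |u_i|^2,|v_j|^2\le\gamma\sqrt r,\qquad|\langle u_i,v_j\rangle|\le\gamma \tag{1}$$
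(Linial et al., 2007).

**Summary statistics for the policy.** Let $N_t$ be the largest number of observations in a row or column. Let $W_t$ be the $0/1$ matrix of entries seen by time $t$.

Fix an integer $\ell\ge1$ and $p\in(0,1/2]$. For $w\in\{0,1\}^{d_2}$, define the vector
$$\phi(w)=\Big(\prod_{j\in S}\frac{w_j-p}{\sqrt{p(1-p)}}\Big)_{S\subseteq[d_2],\ |S|\le\ell}.$$
Call a row $w_i$ of a $0/1$ matrix $W$ *light* if it has at most $2pd_2$ ones. Let $\upsilon_p(W)$ be the fraction of rows that are not light, and put
$$\kappa_p(W)=\Big\|\frac1{d_1}\sum_{i\text{ light}}\phi(w_i)\phi(w_i)^\top\Big\|_{op}.$$
The coordinates of $\phi$ are orthonormal under $w\sim\mathrm{Ber}(p)^{d_2}$. Hence every polynomial $g$ of degree at most $\ell$ satisfies
$$\frac1{d_1}\sum_{i\text{ light}}g(w_i)^2\le\kappa_p(W)\,\mathbb E\,g(w)^2. \tag{2}$$

### 2.1 Always-valid prediction

**Definition 1.** Fix $\alpha\in(0,1/8]$. A procedure maps $(\pi_s,y_s)_{s\le t}$ to an estimate $\widehat\Theta_t$ and a number $R_t$. It is *always valid* if, for every target in $\mathcal C$, every policy and every admissible noise process,
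$$\mathbb P\big(\exists t:\ \|\widehat\Theta_t-\Theta^*\|_2^2>R_t\big)\le\alpha.$$

### 2.2 Online matrix completion

Let $\Phi_t(\Theta)=\sum_{s\le t}[G(\Theta_{\pi_s})-y_s\Theta_{\pi_s}]$. We use
$$\widehat\Theta_t\in\arg\min\big\{\Phi_t(\Theta)+\lambda_t\|\Theta\|_*:\ \|\Theta\|_{\max}\le\gamma,\ \|\Theta\|_{\rm fac}\le\gamma\sqrt r\big\}. \tag{3}$$
This is the program of Wang and Li with a factorization norm constraint added, as in Fang et al. (2018). It is convex, its constraints are semidefinite representable, and $\Theta^*$ is feasible by (1). As usual, we disregard numerical precision.

### 2.3 Regularity conditions

We assume $G''\ge c_G>0$ on $[-\gamma,\gamma]$. Let $\mathcal H_{t-1}$ contain the past and $\pi_t$. Noise is *admissible* if, for a known $\sigma>0$,
$$\mathbb E[e^{\xi\epsilon_t}\mid\mathcal H_{t-1}]\le e^{\xi^2\sigma^2/2}\qquad(|\xi|\le1/\sigma).$$
This covers sub-Gaussian and sub-exponential martingale differences. We abbreviate
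$$\eta=\sigma^2c_G^{-2}\log^2(d_1/\alpha).$$

## 3 Formal results

### 3.1 Penalization design and gradient norm control

Set
$$\lambda_t=4\sigma\sqrt{N_tL_t}+2\sigma L_t,\qquad L_t=\log\frac{2(d_1+d_2)\log_2^2(2N_t)}{\alpha}.$$
The sequence of Wang and Li omits the iterated logarithm. The law of the iterated logarithm shows that it is needed, even for a single entry.

**Lemma 1.** For any policy, with probability at least $1-\alpha$, the following hold for all $t$. First, $\|\nabla\Phi_t(\Theta^*)\|_{op}\le\lambda_t/2$. Second, $\Delta=\widehat\Theta_t-\Theta^*$ satisfies
$$\|\Delta\|_{\max}\le2\gamma,\qquad\|\Delta\|_{\rm fac}\le2\gamma\sqrt r,\qquad\|\Delta\|_*\le\sqrt{32r}\,\|\Delta\|_F, \tag{4}$$
$$\sum_{s\le t}\Delta_{\pi_s}^2\le3\sqrt{2r}\,\lambda_t\|\Delta\|_F/c_G. \tag{5}$$

### 3.2 Always-valid prediction error process

The key step is a deterministic restricted strong convexity inequality whose tolerance is computable.

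**Lemma 2.** Let $W$ be any $0/1$ matrix, let $p\in(0,1/2]$, and put $m=pd_2$. Every $\Delta$ satisfying (4) obeys
$$\|\Delta\|_2^2\le\frac{\sum_{ij}W_{ij}\Delta_{ij}^2}{pd_1d_2}+C_\ell\gamma\|\Delta\|_2\sqrt{\frac{\kappa_p(W)^{1/\ell}r^{1+1/\ell}}{m}}+4\gamma^2\Big(\upsilon_p(W)+\frac rm\Big).$$

At time $t$, take $p=1-\exp(-\tfrac12\min\{1,D/d_2\})$. Let $R_t$ be the smaller of $4\gamma^2$ and
$$\frac{36r\lambda_t^2}{c_G^2p^2d_1d_2}+C_\ell\gamma^2\min_{0\le s\le t}\Big\{\frac{r+\kappa_p(W_s)^{1/\ell}r^{1+1/\ell}}{pd_2}+\upsilon_p(W_s)\Big\}, \tag{6}$$
where $C_\ell$ is sufficiently large.

**Theorem 1 (Efficient monitoring).** For each fixed $\ell$, the procedure (3), (6) is always valid and runs in polynomial time. Under uniform sampling, for each $t$ with $1\le D\le d_2$, with probability at least $0.9$,
$$R_t\le C_\ell\left[\frac{\eta r}{D}+\gamma^2\Big(1+\frac{d_2^\ell\log d_2}{d_1}\Big)^{1/\ell}\frac{r^{1+1/\ell}}{D}\right].$$

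Without a limit on computation, the factor $r^{1/\ell}$ disappears.

**Proposition 2 (Exhaustive monitoring).** There is an always-valid procedure such that, under uniform sampling and for each $t$ with $r\le D\le d_2$, with probability at least $0.9$,
$$R_t\le C\big(\eta+\gamma^2\log(2D)\big)\,r/D.$$

### 3.3 Limits of efficient monitoring

For the first lower bound, we give the monitor the exact values of $\Theta^*$ on the observed set $\Omega$.

**Definition 2.** A *degree-$k$ certificate* of the bound $R$ for an estimate $\widehat\Theta$ is an identity in $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ of the form
$$R-\|UV^\top-\widehat\Theta\|_2^2=\sum_nh_ng_n^2+\sum_{(i,j)\in\Omega}\big(\langle u_i,v_j\rangle-\Theta^*_{ij}\big)p_{ij}. \tag{7}$$
Here $g_n$ and $p_{ij}$ are polynomials of degree at most $k$ and $2k$, respectively. Each $h_n$ is any function of at most $k$ of the rows $u_i,v_j$ that is nonnegative whenever (1) holds.

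This includes ordinary sum-of-squares proofs from the constraints (1). A polynomial data-fit inequality satisfied by the truth adds no information, because it reduces to a nonnegative constant modulo the observed equalities.

Let $\mathrm{ex}_\ell(n)$ be the largest number of edges in a graph on $\lfloor n\rfloor$ vertices with no cycle of length at most $2\ell+1$. The following facts are classical.

- For $\ell=1,2,3,5$, we have $\mathrm{ex}_\ell(n)\ge c\,n^{1+1/\ell}$. The examples are complete bipartite graphs, incidence graphs of projective planes, and the graphs of Benson (1966).
- For every $\ell$, deleting short cycles from a random graph gives $\mathrm{ex}_\ell(n)\ge c_\ell n^{1+1/(2\ell)}$.

The Erdős girth conjecture asserts the exponent $1+1/\ell$ for every $\ell$.

**Theorem 3 (Sum-of-squares lower bound).** Fix $\ell\ge1$ and $\varepsilon\in(0,1)$. Let $r\ge4$ and $D\ge1$, and let $k$ be an integer with
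$$1\le k\le c_{\ell,\varepsilon}\left(\frac{(d_2/D^2)^{\ell+1-\varepsilon}}{d_1}\right)^{1/\ell}.$$
Under uniform sampling, the following holds with probability at least $1-1/k$. For every $\Theta^*$ with rank at most $r/2$ and $\|\Theta^*\|_{\max}\le\gamma/2$, and for every $\widehat\Theta$, each degree-$k$ certificate has
$$R\ge c_\ell\gamma^2\min\Big\{1,\frac{\mathrm{ex}_\ell(r/2)}{D}\Big\}. \tag{8}$$

**Remark 1.** For $d\times d$ matrices, (8) reads $R\ge c\gamma^2\min\{1,r^2/D\}$, and it holds up to degree $c_\varepsilon d^{1-\varepsilon}/D^4$. For $d_1=d_2^\theta$ and $\ell=\lfloor\theta\rfloor$, the degree is $d_2^{\Omega(1)}$ whenever $D\le d_2^{c}$ for a fixed $c<\frac12\big(1-\frac{\theta}{\ell+1}\big)$.

To cover all algorithms we need a complexity assumption. Let $\mathcal X$ be a finite cyclic group and let $P:\mathcal X^K\to[0,1]$. An instance on variables $x_1,\dots,x_n\in\mathcal X$ is a list of terms $P(x_{j_1}+c_1,\dots,x_{j_K}+c_K)$. Its *value* is the maximum over $x$ of their average. In a random instance, all indices and shifts are independent and uniform.

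**Hypothesis R.** Fix $P$, an integer $\tau\ge3$, a $(\tau-1)$-wise uniform law $\mu$ on $\mathcal X^K$, and $\delta,\varepsilon>0$. Suppose the number of terms is at most $n^{\tau/2-\varepsilon}$. Then no randomized polynomial-time algorithm does both of the following for all large $n$:

- accept a random instance with probability at least $1/2$;
- accept each instance of value at least $\mathbb E_\mu P-\delta$ with probability at most $1/4$.

For square matrices we need only linearly many terms. That case is the finite-alphabet form of the hypothesis of Barak, Kindler and Steurer (2013). The threshold $n^{\tau/2}$ is the one established for sum-of-squares by Allen et al. (2015) and Kothari et al. (2017).

**Theorem 4 (All polynomial-time procedures).** Assume Hypothesis R. Fix integers $\ell,D\ge1$ and $r\ge4$, and fix $\theta\in[1,\ell+1)$. Let $d_1=\lfloor d_2^\theta\rfloor$. Run any polynomial-time always-valid procedure on $t=Dd_1$ uniform noiseless samples of $\Theta^*=0$. For infinitely many $d_2$, its output $R_t$ satisfies (8) with probability at least $1/2$.

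**Remark 2.** Both lower bounds use the same matrices. Each column is a hidden edge of a graph on $r/2$ vertices, and each row is a hidden cut of that graph. An entry is nonzero only if the edge crosses the cut. When the graph has high girth, a row's observations can avoid its cut while any $2\ell+1$ of them look independent.

## 4 Conclusions and Future Directions

When the policy is unknown, computing a risk bound is harder than computing the estimate it describes. The price is a factor $r$ for square matrices, and it falls each time $d_1$ passes another power of $d_2$.

Two cases remain open. For $\ell\notin\{1,2,3,5\}$, our exponents match only under the girth conjecture, and a construction with dense factors might avoid it. Also, Theorem 3 requires a sparse design: in the square case, $D$ must stay below about $d^{1/4}$.

## Appendix A. Proofs of the Upper Bounds

We use two published inequalities. Write $\|\cdot\|_{S_{2\ell}}$ for the Schatten norm.

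**Matrix Rosenthal (Junge and Xu, 2003).** For independent centered random matrices $Y_j$,
$$\mathbb E\Big\|\sum_jY_j\Big\|_{S_{2\ell}}^{2\ell}\le C_\ell\Big[\operatorname{tr}\Big(\sum_j\mathbb EY_jY_j^\top\Big)^\ell+\operatorname{tr}\Big(\sum_j\mathbb EY_j^\top Y_j\Big)^\ell+\sum_j\mathbb E\|Y_j\|_{S_{2\ell}}^{2\ell}\Big].$$

**Matrix Chernoff (Tropp, 2015, Theorem 5.1.1).** For independent $n\times n$ matrices with $0\preceq Y_i\preceq LI$,
$$\mathbb E\Big\|\sum_iY_i\Big\|_{op}\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|_{op}+L\log n.$$

### A.1 Proof of Lemma 1

We use a standard union bound over scales, as in Howard et al. (2021). Let $A_s$ be the symmetric dilation of the matrix unit at $\pi_s$. Its eigenvalues lie in $\{0,\pm1\}$, so for $0<\xi\le1/\sigma$,
$$\log\mathbb E[e^{\xi\epsilon_sA_s}\mid\mathcal H_{s-1}]\preceq\xi^2\sigma^2A_s^2/2.$$
By Tropp (2011, Lemma 2.1), the process
$$\operatorname{tr}\exp\Big(\xi\sum_{s\le t}\epsilon_sA_s-\frac{\xi^2\sigma^2}2\sum_{s\le t}A_s^2\Big)$$
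is a supermartingale starting at $d_1+d_2$. Also $\|\sum_{s\le t}A_s^2\|_{op}=N_t$.

For $j\ge1$, put $L^{(j)}=\log(2(d_1+d_2)j^2/\alpha)$ and $\xi_j=\sigma^{-1}\min\{1,(2L^{(j)}/2^j)^{1/2}\}$. By Ville's inequality, with probability at least $1-\alpha$, for all $j$ and $t$,
$$\|\nabla\Phi_t(\Theta^*)\|_{op}\le\xi_j\sigma^2N_t/2+L^{(j)}/\xi_j.$$
Choosing $j$ with $2^{j-1}\le N_t<2^j$ bounds the right side by $\lambda_t/2$.

Let $\Delta''$ be the part of $\Delta$ orthogonal to both singular subspaces of $\Theta^*$, and put $\Delta'=\Delta-\Delta''$. Then $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F$ and
$$\|\Theta^*\|_*-\|\widehat\Theta_t\|_*\le\|\Delta'\|_*-\|\Delta''\|_*.$$
Comparing the objective (3) at $\widehat\Theta_t$ and $\Theta^*$ gives
$$\frac{c_G}2\sum_{s\le t}\Delta_{\pi_s}^2\le\frac{3\lambda_t}2\|\Delta'\|_*-\frac{\lambda_t}2\|\Delta''\|_*.$$
This yields (5) and the last bound in (4). The other two bounds follow from feasibility. ∎

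### A.2 Proof of Lemma 2

Let $\rho=\|\Delta\|_2>0$, and let $\mathbb E_i,\mathbb E_j$ denote uniform averages over rows and columns. We factor $\Delta$ in two ways, one for each factor of $\Delta_{ij}^2$.

*First factorization.* Write $\Delta_{ij}=\sum_a\varsigma_a\chi_a(i)\psi_a(j)$, with $\varsigma_a>0$ and both systems orthonormal for the uniform averages. Then $\sum\varsigma_a^2=\rho^2$ and $\sum\varsigma_a\le\sqrt{32r}\rho$. Put $\varsigma_0=\rho\sqrt{32/r}$ and $c_a=\min\{1,\varsigma_a/\varsigma_0\}$, and define
$$u_i=\big(\varsigma_a\chi_a(i)/\sqrt{c_a}\big)_a,\qquad v_j=\big(\sqrt{c_a}\,\psi_a(j)\big)_a.$$
Then $\Delta_{ij}=\langle u_i,v_j\rangle$, and
$$\mathbb E_jv_jv_j^\top\preceq I,\qquad\mathbb E_j|v_j|^2\le r,\qquad\mathbb E_i|u_i|^2\le\rho^2+\varsigma_0\sum_a\varsigma_a\le33\rho^2. \tag{9}$$

*Second factorization.* By (4), $\Delta_{ij}=\langle\bar u_i,\bar v_j\rangle$ with $|\bar u_i|\le2\gamma$ and $|\bar v_j|^2\le r$. Put
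$$B=I+r^{-1}\mathbb E_j|v_j|^2\bar v_j\bar v_j^\top,\qquad u_i'=B^{1/2}\bar u_i,\qquad v_j'=B^{-1/2}\bar v_j.$$
Then $\Delta_{ij}=\langle u_i',v_j'\rangle$ and $|u_i'|^2=|\bar u_i|^2+r^{-1}\mathbb E_j|v_j|^2\Delta_{ij}^2$. Hence
$$|u_i'|^2\le8\gamma^2,\qquad|v_j'|^2\le r,\qquad\mathbb E_j|v_j|^2v_j'v_j'^\top\preceq rI. \tag{10}$$

*Moments under the reference law.* Let $J=\{j:|v_j|^2\le m\}$. By (9), it omits at most a fraction $r/m$ of the columns. Define
$$M(w)=\sum_{j\in J}(w_j-p)\,v_j'v_j^\top,$$
and apply matrix Rosenthal with $w\sim\mathrm{Ber}(p)^{d_2}$.

By (9) and (10), both variance matrices have norm at most $mr$ and trace at most $mr^2$. The first two terms are therefore at most $r(mr)^\ell$ each. The third is at most
$$p\sum_{j\in J}|v_j'|^{2\ell}|v_j|^{2\ell}\le m\,r^\ell m^{\ell-1}\mathbb E_j|v_j|^2\le r(mr)^\ell.$$
Thus $\mathbb E\|M(w)\|_{S_{2\ell}}^{2\ell}\le C_\ell r(mr)^\ell$.

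*Transfer to the observed rows.* The quantity $\|M\|_{S_{2\ell}}^{2\ell}$ is the squared Frobenius norm of the alternating product $MM^\top M\cdots$ with $\ell$ factors. It is therefore a sum of squares of polynomials of degree at most $\ell$ in $w$. By (2) and Jensen's inequality,
$$\frac1{d_1}\sum_{i\text{ light}}\|M(w_i)\|_{op}^2\le\big(C_\ell\kappa_p(W)\,r\big)^{1/\ell}mr.$$
Since $u_i'^\top M(w_i)u_i=\sum_{j\in J}(W_{ij}-p)\Delta_{ij}^2$, Cauchy–Schwarz with (9) and (10) gives
$$\frac1{d_1}\sum_{i\text{ light}}\sum_{j\in J}(p-W_{ij})\Delta_{ij}^2\le C_\ell\gamma\rho\sqrt{\kappa_p(W)^{1/\ell}r^{1+1/\ell}m}.$$
Divide by $m$. The omitted rows and columns contribute at most $4\gamma^2(\upsilon_p(W)+r/m)$ to $\rho^2$. ∎

### A.3 Proof of Theorem 1

*Validity.* Work on the event of Lemma 1. For $s\le t$, the sum $\sum_{ij}(W_s)_{ij}\Delta_{ij}^2$ is bounded by the right side of (5). Lemma 2 then has the form $\rho^2\le(x+y)\rho+z$, where
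$$x=\frac{3\sqrt{2r}\,\lambda_t}{c_Gp\sqrt{d_1d_2}}$$
and $y\rho$ and $z$ are its last two terms. This implies $\rho^2\le2x^2+2y^2+2z$, which gives (6).

*Running time.* Besides solving (3), the procedure computes $t+1$ top eigenvalues of matrices of order at most $(d_2+1)^\ell$.

*Size.* We may assume $t\ge200$, since $R_t\le4\gamma^2$. Note that $m=pd_2\ge D/4$. Let $s\sim\mathrm{Poisson}(t/2)$ be independent of the sampling sequence. Then $W_s$ has independent $\mathrm{Ber}(p)$ entries. Chebyshev's inequality gives $\mathbb P(s>t)\le0.01$ and $\mathbb E\upsilon_p(W_s)\le1/m$.

A light row satisfies
$$|\phi(w)|^2\le\Big(1+\sum_j\frac{(w_j-p)^2}{p(1-p)}\Big)^\ell\le(4d_2)^\ell.$$
Since $\mathbb E\phi\phi^\top=I$, matrix Chernoff gives
$$\mathbb E\kappa_p(W_s)\le C_\ell\big(1+d_2^\ell\log d_2/d_1\big).$$
Binomial tail bounds give $N_t\le C(t/d_2)\log d_1$ with probability at least $0.99$. On that event,
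$$\lambda_t^2/c_G^2\le C\eta\,t/d_2. \tag{11}$$
Apply Markov's inequality to $\kappa_p$ and $\upsilon_p$, and substitute in (6). ∎

### A.4 Proof of Proposition 2

Let $\mathcal C_t=\{\Theta\in\mathcal C:\|\nabla\Phi_t(\Theta)\|_{op}\le\lambda_t/2\}$. Report any member of $\mathcal C_t$ and its squared $\|\cdot\|_2$-diameter, or $(0,0)$ if it is empty. This is always valid by Lemma 1.

If $\Delta=\Theta-\Theta'$ with $\Theta,\Theta'\in\mathcal C_t$, then
$$c_G\sum_{s\le t}\Delta_{\pi_s}^2\le\langle\nabla\Phi_t(\Theta)-\nabla\Phi_t(\Theta'),\Delta\rangle\le\lambda_t\sqrt{2r}\,\|\Delta\|_F. \tag{12}$$

Rounding the factors in (1) gives an entrywise $\gamma/\sqrt D$-net of $\mathcal C-\mathcal C$ of log-cardinality at most $Crd_1\log(2D)$. For a net point $\Delta$, the variable $Z=\Delta_{\pi_s}^2/(9\gamma^2)$ lies in $[0,1]$, so $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply the exponential Markov inequality, take a union bound, and approximate by the net. With probability at least $0.99$, every $\Delta\in\mathcal C-\mathcal C$ satisfies
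$$\|\Delta\|_2^2\le\frac8t\sum_{s\le t}\Delta_{\pi_s}^2+\frac{C\gamma^2r\log(2D)}D.$$
Combine this with (11) and (12). ∎

## Appendix B. Hiding a Cut in Each Row

### B.1 The local distribution

Put $K=\lceil8D\rceil$ and $\tau=2\ell+2$. Take a graph $H$ on $\lfloor r/2\rfloor$ vertices with no cycle shorter than $\tau$. By deleting edges, arrange that its number of edges $q$ is a power of two exceeding $\mathrm{ex}_\ell(r/2)/2$. Orient its edges arbitrarily.

Let $Q$ be the least power of two with $Q\ge\max\{K,q\}$, and set
$$n_0=(\tau-1)Q/q,\qquad\mathcal X=E(H)\times[2n_0].$$
A symbol $x=(e,\omega)$ is *active* if $\omega=1$. The fraction of active symbols is
$$\beta=\frac1{2n_0}\ge c_\ell\min\{1,\mathrm{ex}_\ell(r/2)/D\}. \tag{13}$$

A vector $f\in\{\pm1\}^{V(H)}$ *cuts* the edge $(z,z')$ if $f(z)\ne f(z')$. For $x=((z,z'),\omega)$, put
$$\Psi(f,x)=\frac\gamma4\,\mathbf 1\{\omega=1\}\,\big(f(z)-f(z')\big).$$
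Then $|\Psi|=\gamma/2$ if $x$ is active and its edge is cut, and $\Psi=0$ otherwise. Moreover, $\Psi$ is the inner product of
$$\Big(\frac{\gamma}{2\sqrt r}\Big)^{1/2}f\qquad\text{and}\qquad\Big(\frac{\gamma\sqrt r}8\Big)^{1/2}\mathbf 1\{\omega=1\}(\mathbf e_z-\mathbf e_{z'}). \tag{14}$$
Both vectors have dimension $\lfloor r/2\rfloor$ and squared norm at most $\gamma\sqrt r/4$.

**Lemma 3.** There is a law for $(f,x_1,\dots,x_K)$ such that:

- $f$ is uniform;
- the $x_j$ are $(\tau-1)$-wise uniform on $\mathcal X$;
- $\Psi(f,x_j)=0$ for all $j$, almost surely.

*Proof.* Draw $f$ uniformly. Independently, draw a uniform monic polynomial of degree $\tau-1$ over $\mathbb F_Q$. Evaluate it at $K$ distinct points and apply a fixed $(Q/q)$-to-one map onto $E(H)$. This gives edges $e_1,\dots,e_K$ that are $(\tau-1)$-wise uniform. The polynomial takes each value at most $\tau-1$ times, so each set $T_e=\{j:e_j=e\}$ has at most $n_0$ elements.

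Let $\nu_e$ be the uniform law on $[2n_0]^{T_e}$. Let $\nu_e^0$ be this law conditioned on no coordinate being $1$. That event has probability at least $1/2$, so $2\nu_e-\nu_e^0$ is also a probability measure. Independently for each edge $e$, draw $(\omega_j)_{j\in T_e}$ from $\nu_e^0$ if $f$ cuts $e$, and from $2\nu_e-\nu_e^0$ otherwise. Put $x_j=(e_j,\omega_j)$. No active symbol has a cut edge.

Now fix at most $\tau-1$ positions and condition on the polynomial. Their distinct edges form a forest, so the cut indicators of these edges are independent fair bits. The corresponding groups of $\omega$'s are therefore independent, with laws
$$\tfrac12\nu_e^0+\tfrac12(2\nu_e-\nu_e^0)=\nu_e.$$
Hence the symbols at the chosen positions are independent and uniform. ∎

### B.2 Proof of Theorem 4

Identify $\mathcal X$ with a cyclic group. Let $P(x_1,\dots,x_K)$ be the largest fraction of edges of $H$ cut by some $f$ satisfying $\Psi(f,x_j)=0$ for all $j$. A constant $f$ always qualifies. Lemma 3 gives a $(\tau-1)$-wise uniform law with $\mathbb EP\ge1/2$.

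Take an instance with $n$ variables and $d_1$ terms. Index the columns by pairs $(j,c)\in[n]\times\mathcal X$, so that $d_2=n|\mathcal X|$. Since $\theta<\tau/2$, Hypothesis R applies.

Term $i$ lists $K$ columns. Draw $t$ uniform row indices. For the first $K$ visits to row $i$, use the listed columns in order. For later visits, use fresh uniform columns. On a random instance, this is exactly uniform sampling. Run the procedure with all responses equal to $G'(0)$, and accept if $R_t<\gamma^2\beta/128$.

Suppose the instance has an assignment $x$ of value at least $1/4$. Condition on the index sequence. Give column $(j,c)$ the symbol $x_j+c$, so that all symbols occur equally often. Let $f_i$ attain $P$ in term $i$, and set
$$\Delta_{i,(j,c)}=\Psi(f_i,x_j+c).$$
Replace by zero each row visited more than $K$ times. There are at most $d_1/8$ such rows. Then $\Delta\in\mathcal C$ vanishes on all sampled entries, and
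$$\|\Delta\|_2^2\ge\frac{\gamma^2\beta}4\Big(\frac14-\frac18\Big)=\frac{\gamma^2\beta}{32}.$$

Under this deterministic policy, the targets $0$ and $\Delta$ produce identical data. With probability at least $1-2\alpha$, the reported bound covers both, which forces $R_t\ge\|\Delta\|_2^2/4$. Thus the instance is accepted with probability at most $1/4$.

By Hypothesis R with $\delta=1/4$, random instances are accepted with probability below $1/2$ for infinitely many $n$. Now use (13). ∎

## Appendix C. Proof of Theorem 3

Keep the notation of Appendix B. Put
$$a=\ell+1-\varepsilon/2,\qquad b=\ell+1-\varepsilon,\qquad\zeta=a-b.$$
Thus $1\le b<a<\tau/2$.

### C.1 Most rows overlap little

Let $\Gamma(i)$ be the set of columns observed in row $i$. For a set $F$ of rows, put $\Gamma(F)=\bigcup_{i\in F}\Gamma(i)$ and
$$\operatorname{rep}(F)=\sum_{i\in F}|\Gamma(i)|-|\Gamma(F)|.$$
Condition on the row indices of the sample. Keep only the rows visited at most $K$ times. There are at least $7d_1/8$ of them.

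A set of $n+1$ such rows, with $n\ge1$, receives at most $2Kn$ draws. Each draw repeats an earlier column with conditional probability at most $2Kn/d_2$. Therefore
$$\mathbb P(\operatorname{rep}(F)\ge bn)\le\min\Big\{1,\binom{2Kn}{\lceil bn\rceil}\Big(\frac{2Kn}{d_2}\Big)^{\lceil bn\rceil}\Big\}\le\Big(\frac{4eK^2n}{d_2}\Big)^{bn}.$$
Let $\Lambda=(d_2/D^2)^b/d_1$. The probability that a given row lies in such a set with $n\le s$ is at most
$$\sum_{n=1}^s\Big(\frac{ed_1}n\Big)^n\Big(\frac{4eK^2n}{d_2}\Big)^{bn}\le\sum_{n=1}^s\Big(\frac{C_\ell n^\ell}{\Lambda}\Big)^n.$$

Take $s=\lceil12ak/\zeta\rceil$. For sufficiently small $c_{\ell,\varepsilon}$, the assumption on $k$ gives $C_\ell s^\ell\le\Lambda/2$ and $K\le d_2/2$. The sum is then at most $\sum_n(n/s)2^{-n}\le2/s$.

Delete all rows that lie in such sets. By Markov's inequality, with probability at least $1-16/s\ge1-1/k$, the remaining set $I$ satisfies $|I|\ge3d_1/4$ and
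$$\operatorname{rep}(F)\le b(|F|-1)\qquad(F\subseteq I,\ 1\le|F|\le s). \tag{15}$$
The rest of the proof is deterministic.

### C.2 Consistent local distributions

A *block* $A$ consists of rows $F_A\subseteq I$ and columns $J_A\supseteq\Gamma(F_A)$. Unions and intersections of blocks are blocks. Define
$$\delta(A)=|J_A|-\sum_{i\in F_A}(|\Gamma(i)|-a).$$
Then $\delta(A\cup B)+\delta(A\cap B)=\delta(A)+\delta(B)$.

Call $A$ *small* if $|F_A|\le s$. By (15), a small block with at least one row satisfies
$$\delta(A)\ge a+\zeta(|F_A|-1)\ge\zeta|F_A|. \tag{16}$$
Call a small block *closed* if no small block containing it has smaller $\delta$. Let $\mathcal A$ be the family of closed blocks with $\delta\le4ak$. It has four properties.

1. **A union of three members is small.** By (16), each member has at most $s/3$ rows.

2. **It contains the empty block, each single column, and each single row together with its columns.** Their values of $\delta$ are $0$, $1$ and $a$, so this also follows from (16).

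3. **Any set of at most $4k$ rows of $I$ and columns lies in a member.** The block it generates has $\delta\le4ak$. Minimize $\delta$ among the small blocks containing that block.

4. **It is closed under intersection.** If $A\in\mathcal A$ and $Z\cup A$ is small, then
$$\delta(Z\cap A)=\delta(Z)+\delta(A)-\delta(Z\cup A)\le\delta(Z).$$
So $\delta(A\cap B)\le4ak$ for $A,B\in\mathcal A$. Suppose a small $Z\supseteq A\cap B$ has $\delta(Z)<\delta(A\cap B)$. Then $Z$ has at most $s/3$ rows. Applying the displayed inequality twice gives $\delta(A\cap B)\le\delta(Z)$, a contradiction.

Attach a coordinate $f_i\in\{\pm1\}^{V(H)}$ to each row of $I$, and a coordinate $x_j\in\mathcal X$ to each column. Let $L_i(f_i,x_{\Gamma(i)})$ be the density of the law in Lemma 3, restricted to $|\Gamma(i)|$ positions, relative to the uniform law. For a block $A$, let $\mu_A$ be the measure on its coordinates with density $\prod_{i\in F_A}L_i$.

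**Lemma 4.** If $A,B\in\mathcal A$ and $Z\supseteq A\cup B$ is small, then the marginal of $\mu_Z$ on $A\cup B$ is $\mu_{A\cup B}$.

*Proof.* Integrate out $f_i$ for each row of $Z$ outside $A\cup B$. By $(\tau-1)$-wise uniformity, the resulting factor has a Hoeffding decomposition
$$1+\sum_{T\subseteq\Gamma(i),\ |T|\ge\tau}L_{i,T}(x_T),$$
where $L_{i,T}$ has mean zero in each of its coordinates.

Expand the product of these factors. A nontrivial term is specified by a nonempty set $F$ of rows and sets $(T_i)_{i\in F}$. Put $T=\bigcup_iT_i$ and $n=\sum_i|T_i|\ge\tau|F|$.

Now integrate out the columns outside $J_A\cup J_B$. The term vanishes unless each such column of $T$ lies in at least two of the sets $T_i$. In that case,
$$|T\setminus J_A|+|T\setminus J_B|\le n.$$
By symmetry, assume $|T\setminus J_A|\le n/2$. Adding the rows $F$ and their columns to $A$ introduces at most $n/2+\sum_{i\in F}(|\Gamma(i)|-|T_i|)$ columns. It therefore changes $\delta$ by at most
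$$a|F|-n/2\le(a-\tau/2)|F|<0.$$
The enlarged block lies in $Z$ and is small, which contradicts the closedness of $A$. Only the trivial term survives. ∎

Taking $A=B=\emptyset$ shows that $\mu_Z$ is a probability measure for every small $Z$.

### C.3 Positivity

If $g$ depends on at most $4k$ coordinates, set $\widetilde{\mathbb E}g=\mathbb E_{\mu_A}g$, where $A\in\mathcal A$ contains those coordinates. By property 1 and Lemma 4, this does not depend on $A$. For the same reason, it equals $\mathbb E_{\mu_{A\cup B}}g$ whenever $A,B\in\mathcal A$ together contain the coordinates.

This defines a linear functional on the span of such functions. To see this, use a product basis in which each coordinate's basis contains the constant function. A function then expands into basis elements that use only its own coordinates.

**Lemma 5.** If $g$ is a sum of functions of at most $2k$ coordinates each, then $\widetilde{\mathbb E}g^2\ge0$.

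*Proof.* Group the summands as $g=\sum_{A\in\mathcal A}g_A$, where $g_A$ depends only on $A$. Then
$$\widetilde{\mathbb E}g^2=\sum_{A,B\in\mathcal A}\mathbb E_{\mu_{A\cup B}}g_Ag_B. \tag{17}$$
Process the blocks from largest to smallest. Project $g_A$, in $L^2(\mu_A)$, onto the span of functions of members $A'\subsetneq A$ of $\mathcal A$. Subtract this projection from $g_A$, and add its summands to the corresponding $g_{A'}$. By Lemma 4, the right side of (17) is unchanged. At the end, each $g_A$ is orthogonal to all functions of every member $A'\subsetneq A$.

The density of $\mu_{A\cup B}$ is a function of $A$ times a function of $B$. Hence the coordinates of $A$ and $B$ are conditionally independent given those of $A\cap B$.

If $A\ne B$, then $A\cap B$ is a member of $\mathcal A$ properly contained in at least one of them. So one of $g_A,g_B$ has conditional mean zero given $A\cap B$. All off-diagonal terms in (17) vanish, and the diagonal terms are nonnegative. ∎

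### C.4 Completion of the proof

Set $\Delta_{ij}=\Psi(f_i,x_j)$ for $i\in I$, and $\Delta_{ij}=0$ otherwise. By John's theorem, $\Theta^*$ has factors of dimension $\lfloor r/2\rfloor$ with squared row norms at most $\gamma\sqrt r/2$. Concatenate them with the factors (14), using zero for rows outside $I$. This gives $U,V$ with
$$UV^\top=\Theta^*+\Delta.$$
Each row of $U$ or $V$ depends on at most one coordinate, and (1) holds for all values of the coordinates.

Substitute these factors in (7) and apply $\widetilde{\mathbb E}$. Each $h_ng_n^2=(\sqrt{h_n}\,g_n)^2$ has nonnegative value by Lemma 5. Each equality term has value zero, because $\Delta_{ij}=0$ almost surely for $j\in\Gamma(i)$ in every block containing row $i$. Hence
$$R\ge\widetilde{\mathbb E}\,\|\Theta^*-\widehat\Theta+\Delta\|_2^2.$$

If $i\in I$ and $j\notin\Gamma(i)$, then property 2 and Lemma 4 show that $f_i$ and $x_j$ are independent and uniform under $\widetilde{\mathbb E}$. Thus
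$$\widetilde{\mathbb E}\Delta_{ij}=0,\qquad\widetilde{\mathbb E}\Delta_{ij}^2=\gamma^2\beta/8.$$
For all other entries, both quantities are zero. Therefore
$$R\ge\widetilde{\mathbb E}\|\Delta\|_2^2\ge\frac{|I|}{d_1}\cdot\frac{d_2-K}{d_2}\cdot\frac{\gamma^2\beta}8\ge\frac{3\gamma^2\beta}{64}.$$
Together with (13), this proves (8). ∎
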